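# Adversarial and Distribution Robustness for Arbitrary Feature Distributions: A Central Limit Theorem for Optimal Robust Classifiers

Claude

*Autonomous unpublished manuscript*

## Abstract

Does adversarial training make a model rely more or less on spurious features? Existing theory addresses this question for linear models on special distributions, chiefly Gaussian ones. We answer it over all classifiers, for data made of many conditionally independent, individually weak features with arbitrary distributions. For every $\ell_p$ attack, the optimal adversarial accuracy is $\Phi(\|f\|)$, where $f$ is a denoised version of the per-feature posteriors. The error in this formula is bounded independently of the dimension, the budget and the shape of the distributions. In the limit of many identically distributed features, $\ell_\infty$ training performs total variation denoising, $\ell_2$ training applies a linear low-pass filter, and all near-optimal classifiers have the same explicit accuracy under shift. This gives a sharp criterion for when adversarial training improves distribution robustness. Under $\ell_\infty$ the criterion is a threshold on the strength of the spurious correlation. Under $\ell_2$ it does not depend on that strength, and both outcomes occur. For features that share latent attributes, we show that the whole tradeoff region converges to that of a Gaussian model with a modified threat set.

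## 1 Introduction

A deployed classifier meets two kinds of unfamiliar input. The first is crafted by an attacker. The usual defense, adversarial training, minimizes the worst-case loss over an $\ell_p$ ball (Madry et al., 2018). The second arises naturally, when a cue that was correlated with the label in training, such as an image background, stops being so (Sagawa et al., 2020). Accuracy under such a shift is called distribution robustness.

The evidence on how the two interact is mixed. Moayeri et al. (2022) found that $\ell_1$ and $\ell_2$ training increase reliance on spurious features, and that $\ell_\infty$ training does so when those features have a large scale. Wang, Pan and Wang (2026) found that $\ell_\infty$ perturbations can improve distribution robustness when the bias is moderate or the core feature is more separable. They used linear classifiers, Gaussian clusters and a two-stage proxy for adversarial training. They left open how to treat adversarial training itself, why $\ell_2$ and $\ell_\infty$ differ, and how to quantify separability for more complex data.

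The obstacle is that an optimal robust classifier cannot be computed point by point, and in high dimension it is explicitly known for very few distributions. We compute it when the label is predicted from many weak features, a regime central to the accounts of adversarial vulnerability by Tsipras et al. (2019) and Ilyas et al. (2019). Our contributions are as follows.

- We determine the optimal adversarial accuracy over all classifiers, with a dimension-free error bound. The features may be discrete, multimodal or supported on manifolds (Theorem 3).
- We determine the predictions of every near-minimizer of the adversarial 0–1 or logistic loss, and hence its accuracy under shift (Theorems 4 and 5).
- We identify one number per feature, its *roughness*, that decides whether a small budget helps or hurts. We also explain the difference between the norms at all budgets (Theorems 6 and 7).
- We prove Gaussian universality of the full tradeoff region, for any finite collection of groups and classes (Theorem 8).

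## 2 Related Work

**Spurious correlation under adversarial training.** Moayeri et al. (2022) analyze Gaussian linear regression. Wang, Pan and Wang (2026) use the model of Wang and Wang (2024), in which features are independent given the label and separability is a Mahalanobis distance. We keep the conditional independence, allow arbitrary feature laws and classifiers, and require each feature to be weak.

**Optimal robust classifiers.** Bhagoji et al. (2019) and Pydi and Jog (2020) express the optimal adversarial risk through optimal transport. For two Gaussians with a common covariance, the solution is obtained by projecting the mean onto the threat set (Bhagoji et al., 2019; see also Dan et al., 2020; Dobriban et al., 2020). Theorem 3 is a nonparametric counterpart of that formula. For general distributions there are minimax theorems (Frank and Niles-Weed, 2022), a reformulation as nonlocal perimeter regularization (Bungert et al., 2023), and small-budget estimates (Morris et al., 2026). These do not evaluate the optimum in high dimension.

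**Product distributions.** Barni and Tondi (2016) and Yu (2019) study powers of two fixed distributions. Yu obtains a central limit theorem whose limit is another transport problem, between Gaussians. Closest to our regime, Delgosha et al. (2022) treat $N$ weak location features under $\ell_0$ attacks. They show that budgets below $N^{1/2-\delta}$ are harmless and budgets above $N^{1/2+\delta}$ are fatal. Section 4 gives the exact curve at budgets of order $\sqrt N$.

**Ideas borrowed.** Least favorable pairs and shrinking neighborhoods come from robust testing (Huber and Strassen, 1973; Rieder, 1978). Our adversary differs from theirs in that it sees the whole input and obeys one hard budget. The link between small transports and gradient norms appears in Benamou and Brenier (2000) and Bartl et al. (2021). Theorem 8 adapts Le Cam's asymptotic representation argument (van der Vaart, 1998).

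## 3 Distribution Robustness under Adversarial Training

### 3.1 Overview

We represent the information about the label by a vector in a Hilbert space. The signals that an attacker can erase form a convex set, and we show that the optimal classifier uses the residual after projection onto this set. We then compute the residual in a scaling limit and compare its core and spurious parts. All proofs are in the appendix.

### 3.2 Data Modeling

Let $Y$ be uniform on $\{\pm1\}$. Let $Z=(Z_1,\dots,Z_N)$ have blocks $Z_n\in\mathbb R^{d_n}$ that are independent given $Y$. Write $P_n$ for the law of $Z_n$, and put $h_n(Z_n)=\mathbb E[Y\mid Z_n]$.

Let $\mathcal H$ be the Hilbert space of tuples $g=(g_n)$ of mean-zero functions $g_n\in L^2(P_n)$. We write

$$\langle g,g'\rangle=\sum_n\int g_ng_n'\,dP_n,\qquad \|g\|_\infty=\max_n\|g_n\|_\infty,\qquad S_g(z)=\sum_n g_n(z_n).$$

For $\|g\|_\infty\le1$, let $P_g=\bigotimes_n(1+g_n)P_n$. By Bayes' rule, $Z$ has law $P_{yh}$ given $Y=y$. We call $h$ the training **signal** and set

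$$m=\|h\|^2,\qquad \kappa=\|h\|_\infty .$$

Thus $m$ measures total separability, and $\kappa$ is the most that one feature can reveal. The model of Wang, Pan and Wang has $h_n=(2\zeta_n-1)\tanh(\mu_n^T\Sigma_n^{-1}z_n)$, where $\zeta_n$ is the probability that attribute $n$ agrees with the label.

Fix $p\in\{0\}\cup[1,\infty]$ and a budget $\epsilon>0$, which is an integer if $p=0$. Write $|\cdot|_p$ for the $\ell_p$ norm. For a classifier $F$, define

$$\mathrm{Acc}_\epsilon(F;g)=\mathbb P\big(F(x)=Y\text{ whenever }|x-Z|_p\le\epsilon\big),\qquad Z\mid Y\sim P_{Yg}.$$

Clean accuracy is $\mathrm{Acc}_0$. Classifiers are universally measurable. Adversarial accuracies are inner expectations, and adversarial losses are outer expectations. The standard normal distribution function is $\Phi$.

### 3.3 Adversarial Perturbation Generation

For $r>0$, define a cost on pairs of blocks as follows:

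- for $1\le p<\infty$, $c_r(z,z')=(|z-z'|_p/r)^p$;
- for $p=0$, $c_r(z,z')=|z-z'|_0/r$;
- for $p=\infty$, $c_r(z,z')=0$ if $|z-z'|_\infty\le r$, and $c_r(z,z')=\infty$ otherwise.

Two inputs are within distance $r$ exactly when $\sum_nc_r(z_n,z_n')\le1$. They can be perturbed to a common point exactly when they are within distance $2\epsilon$.

Let $C_r$ be the set of $u\in\mathcal H$ with $\|u\|_\infty\le1$ for which there are couplings $\gamma_n$ of $(1+u_n)P_n$ and $(1-u_n)P_n$ with $\sum_n\int c_r\,d\gamma_n\le1$. These are the **erasable** signals. Define also

$$J_r(g)=\sup\Big\{\tfrac12\sum_n\mathbb E|g_n(Z_n)-g_n(Z_n')|:\ Z_n,Z_n'\sim P_n,\ \sum_n\mathbb E\,c_r(Z_n,Z_n')\le1\Big\}.$$

**Lemma 1 (Signal decomposition).** *The set $C_r$ is closed, convex and symmetric, with support function $J_r$. Let $u$ be the projection of $h$ onto $C_{2\epsilon}$, and let $f=h-u$. Then*

$$f=\operatorname*{arg\,min}_{g\in\mathcal H}\ \tfrac12\|g-h\|^2+J_{2\epsilon}(g),\qquad \langle f,h\rangle-J_{2\epsilon}(f)=\|f\|^2. \tag{1}$$

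*Moreover $\|f\|,\|u\|\le\|h\|$ and $\|f\|_\infty\le\|h\|_\infty$.*

We call $f$ the **robust signal**. The set $C_r$ constrains only the expected cost of an attack. The next lemma turns this into an attack that respects the hard budget.

**Lemma 2 (Erasing attack).** *Let $u,g\in\mathcal H$ satisfy $\|u\|_\infty,\|g\|_\infty\le\kappa\le1/4$. There are $v\in\mathcal H$ and independent pairs $(Z_n,Z_n')$ with $Z\sim P_{g+v}$, $Z'\sim P_{g-v}$ and $\sum_n\mathbb E\,c_r(Z_n,Z_n')\le1$, such that*

$$\|v-u\|\le\operatorname{dist}(u,C_r)+(1+\|u\|)\kappa^{1/5},\qquad \mathbb P(|Z-Z'|_p>r)\le\kappa^{1/5}.$$

### 3.4 Bayes-Optimal Classifier under Attack

**Theorem 3 (Optimal adversarial accuracy).** *There is an absolute constant $K$ such that, for all feature laws, all $p$ and all $\epsilon$,*

$$\Big|\sup_F\mathrm{Acc}_\epsilon(F;h)-\Phi(\|f\|)\Big|\le K(1+m)\kappa^{1/5}.$$

*A classifier of the form $\operatorname{sign}\sum_n\tilde f_n(x_n)$ attains $\Phi(\|f\|)$ up to the same error.*

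So $\|f\|^2=\operatorname{dist}(h,C_{2\epsilon})^2$ is the separability that survives the attack.

Distribution robustness depends on the classifier itself, and not only on the optimal value. Along a sequence of problems, call $F$ **adversarially trained** if one of the following holds:

- its adversarial accuracy is within $o(1)$ of the supremum;
- $F=\operatorname{sign}G$, where $\mathbb E\sup_{|x-Z|_p\le\epsilon}\log(1+e^{-YG(x)})$ is within $o(1)$ of its infimum over all $G$.

**Theorem 4 (Accuracy under shift).** *Suppose that $\kappa\to0$, that $m$ is bounded, that $\liminf\|f\|>0$, and that*

$$\operatorname{dist}\big((h-f)/2,\ C_\epsilon\big)\to0. \tag{2}$$

*Let $F$ be adversarially trained. For any test signals $g$ with $\|g\|$ bounded and $\|g\|_\infty\to0$,*

$$P_{\pm g}(F\ne\operatorname{sign}S_f)\to0,\qquad \mathrm{Acc}_0(F;g)=\Phi\big(\langle f,g\rangle/\|f\|\big)+o(1).$$

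Condition (2) says that half the budget erases half of $h-f$. It always holds for $p\in\{0,1\}$, since one can apply each move with probability $1/2$. For the other values of $p$, we verify it in the following limit.

### 3.5 Adversarial Training as Denoising

Let $1<p\le\infty$ and $1/p+1/q=1$. Let $P$ be any Borel probability measure on $\mathbb R^k$, and let $H$ be the mean-zero subspace of $L^2(P)$. Laws $Q_N$ on $\mathbb R^k$ **have signal** $g\in H$ if

$$\sqrt N\,(\sqrt{dQ_N}-\sqrt{dP})\to\tfrac12 g\sqrt{dP}\quad\text{in }L^2 .$$

This is the usual differentiability in quadratic mean. It holds for $(1+g/\sqrt N)P$ with $g$ bounded, and for shifts by $\mu/\sqrt N$ of a density with finite Fisher information.

Given $Y=y$, let the $N$ blocks be i.i.d., with signal $yh$ in training and $yg$ at test time. The attack radius is $\epsilon_N=\epsilon N^{1/p-1/2}$.

Write $\|\nabla g\|_q^q=\int|\nabla g|_q^q\,dP$. Let $C_b^2$ be the $C^2$ functions that are bounded together with their first two derivatives. Define

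$$\mathcal E(g)=\inf\big\{\liminf_i\|\nabla g_i\|_q:\ g_i\in C_b^2,\ g_i\to g\text{ in }L^2(P)\big\},$$

$$D=\{u\in H:\ \langle u,g\rangle\le\|\nabla g\|_q\text{ for all }g\in C_b^2\}.$$

If $P$ has a positive continuous density, then $\mathcal E(g)=\|\nabla g\|_q$ for $C^1$ functions $g\in L^2(P)$.

**Theorem 5 (Denoising limit).** *Let*

$$f_\epsilon=\operatorname*{arg\,min}_{b\in H}\ \tfrac12\|b-h\|^2+\epsilon\,\mathcal E(b). \tag{3}$$

*The optimal adversarial accuracy tends to $\Phi(\|f_\epsilon\|)$. If $f_\epsilon\neq0$, every adversarially trained sequence agrees with $\operatorname{sign}\sum_nf_\epsilon(z_n)$ on test data with probability tending to one. Its clean test accuracy tends to*

$$A(\epsilon)=\Phi\big(\langle f_\epsilon,g\rangle/\|f_\epsilon\|\big).$$

*Standard training is the case $\epsilon=0$, with $f_0=h$.*

For $p=\infty$, problem (3) is the total variation denoising of Rudin et al. (1992), applied to the signal. For $p=2$ and $\mathcal E(f_\epsilon)>0$, its solution is $f_\epsilon=(I+\lambda L)^{-1}h$. Here $L$ is the weighted Laplacian of the quadratic form $\mathcal E^2$, and $\lambda=\epsilon/\mathcal E(f_\epsilon)$.

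### 3.6 Core and Spurious Features

Split each block as $z=(z_c,z_s)$, with $P=P_c\otimes P_s$. Take

$$h=h_c(z_c)+\theta h_s(z_s),\qquad g=h_c(z_c)+\theta'h_s(z_s),\qquad \theta>0,\quad \theta'<\theta,$$

where $h_c,h_s\in H$ and $0<\mathcal E(h_c),\mathcal E(h_s)<\infty$. The parameter $\theta$ is the strength of the spurious correlation. For instance, $\theta=2\zeta-1$ if each block has its own attribute, with signal $\pm h_s$, that agrees with the label with probability $\zeta$. Balanced test data have $\theta'=0$.

Define the **roughness** of a signal by

$$R(b)=\mathcal E(b)^q/\|b\|^2 .$$

**Theorem 6 (When adversarial training helps).** *The right derivative $A'(0)$ exists and has the sign of*

$$\theta^{\,q-2}R(h_s)-R(h_c).$$

**Theorem 7 (All budgets).** *Suppose that $P$ has a positive continuous density and that $\theta'=0$. Then $f_\epsilon=f_c(z_c)+f_s(z_s)$, and the following hold for $\epsilon>0$.*

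1. *If $p=\infty$, then $f_s=0$ exactly when $\theta h_s\in\epsilon D$, whatever the core signal.*
2. *If $p<\infty$ and $f_\epsilon\ne0$, then $f_s\neq0$. Hence $A(\epsilon)$ is strictly below the optimal test accuracy $\Phi(\|h_c\|)$, and no sequence of classifiers is optimal for both kinds of robustness.*

*Suppose further that the core is Gaussian: $P_c=\mathcal N(0,\sigma^2)$ and $h_c=\mu z_c/\sigma^2$ with $\mu>0$.*

3. *If $\theta^{q-2}R(h_s)<R(h_c)$, then $A(\epsilon)<A(0)$ at every budget with $f_\epsilon\ne0$.*
4. *If $p=\infty$ and $\epsilon<\mu$, there is $\theta^*(\epsilon)\in(0,\infty)$ such that $A(\epsilon)>A(0)$ exactly when $\theta<\theta^*(\epsilon)$. If also $\theta h_s\in\epsilon D$, then $A(\epsilon)=\Phi(\|h_c\|)$.*

**Implication (Why the norms differ).** Under $\ell_\infty$ the penalty is linear in the amplitude of a feature, while the information that the feature carries is quadratic. Weak correlations are therefore suppressed first, and a small budget helps when $\theta<R(h_s)/R(h_c)$. This is the moderate-bias effect reported by Wang, Pan and Wang, now for arbitrary feature laws and for every $p>2$.

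Under $\ell_2$ the filter is linear, so amplitudes cancel. A small budget helps if the spurious feature is rougher than the core, and hurts if it is smoother. For $p<2$ the dependence on $\theta$ reverses, and adversarial training helps when the bias is strong.

### 3.7 Shared Attributes and the Full Tradeoff

One attribute, such as the background, may govern many blocks at once. The blocks are then independent only given the group.

Consider finitely many groups $j$. Each has a label $y_j$ from a finite set, a signal $h_j\in H$ and a budget $\epsilon_j\ge0$. In group $j$ the blocks are i.i.d. with signal $h_j$. A randomized classifier outputs label probabilities $F_y(x)$. Its accuracy on group $j$ is $\mathbb E\inf_xF_{y_j}(x)$, where $x$ ranges over the ball of radius $\epsilon_jN^{1/p-1/2}$ around $Z$. Listing a group twice records both its clean and its adversarial accuracy. Let $\mathcal R_N$ be the set of nonnegative vectors dominated by the accuracy vector of some classifier.

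In the **Gaussian model**, we identify $H$ with $\ell_2$ and observe $X=h_j+W\in\mathbb R^{\mathbb N}$, where $W$ has i.i.d. standard normal coordinates. A randomized classifier $\phi$ has accuracy $\mathbb E\inf_{u\in\epsilon_jD}\phi_{y_j}(X+u)$. We take $\phi$ to be Borel and Lipschitz along $H$, which makes the infimum measurable. Let $\mathcal R$ be the closure of the corresponding set of vectors.

**Theorem 8 (Gaussian universality).** *If $2\le p\le\infty$ and $P$ has a positive continuous density, then $\mathcal R_N\to\mathcal R$ in Hausdorff distance.*

The region determines the optimal tradeoff between adversarial accuracy under any training mixture and balanced or worst-group test accuracy. Gaussian models therefore give the right answer, provided that the $\ell_p$ ball is replaced by $D$.

For example, take $p=2$, $P=P_c\otimes P_s$ and four groups with signals $\pm h_c\pm h_s$, where $h_c$ and $h_s$ are eigenfunctions of $L$. Projection onto their span maps $D$ into itself, so the other coordinates can be averaged out. After rescaling, what remains is the two-feature model of Wang, Pan and Wang, with separabilities $\|h_c\|^2,\|h_s\|^2$ and variances $1/R(h_c),1/R(h_s)$.

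## 4 Examples

**Gaussian noise under $\ell_\infty$.** A feature $\mathcal N(\pm\mu/\sqrt N,\sigma^2)$ has signal $\mu z/\sigma^2$ and roughness $1/\mu$. So $A'(0)>0$ exactly when $(2\zeta-1)\mu_s<\mu_c$. With equal variances this reads $(2\zeta-1)^2m_s<m_c$, where $m=\mu^2/\sigma^2$. The gain thus survives arbitrarily strong bias when the core is more separable.

**$\ell_2$ training can hurt at every budget.** Take a Gaussian core of unit variance, so that $R(h_c)=1$. Let the spurious feature have fixed clusters $\mathcal N(\pm\mu,1)$, with $2\zeta-1=\theta/\sqrt N$. Then $h_s=\tanh(\mu z)$. For a standard normal $W$, Gaussian integration by parts gives

$$R(h_s)=\frac{\mu^2\,\mathbb E\operatorname{sech}^3(\mu W)}{\mathbb E[\sinh(\mu W)\tanh(\mu W)]}\le\frac{\mathbb E[\mu W\tanh(\mu W)]}{\mathbb E[\sinh(\mu W)\tanh(\mu W)]}<1 .$$

Theorem 7(3) applies for all $\theta$ and all separabilities.

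**$\ell_2$ training can help at every bias.** Keep the core, and let the spurious feature be a location feature with logistic noise. For standard logistic noise the signal is proportional to $U=\tanh(z/2)$, which is uniform on $[-1,1]$. Its roughness is $\mathbb E(1-U^2)^2/(4\,\mathbb EU^2)=2/5$. Rescaling to unit variance gives $R(h_s)=2\pi^2/15>1$. Hence $A'(0)>0$ for all $\theta$ and all separabilities.

Exchanging the two noise laws gives $A'(0)<0$ and changes no mean or covariance. No criterion based on the first two moments can therefore determine the sign.

**The critical $\ell_0$ window.** Take scalar blocks with signal $\pm h$ and budget $\lfloor\epsilon\sqrt N\rfloor$. Maximal coupling shows that the erasability constraint is $\sum_n\int|u_n|\,dP_n\le r$. In the limit we therefore project $h$ onto $\{u\in H:\int|u|\,dP\le2\epsilon\}$.

If $\int h_+\,dP\le\epsilon$, the residual $f$ is zero. Otherwise $f$ is $h$ clipped to $[a,b]$, where $\int(h-b)_+\,dP=\int(a-h)_+\,dP=\epsilon$. By Theorem 3 and the truncation in Appendix A.6, the optimal adversarial accuracy tends to $\Phi(\|f\|)$.

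## 5 Discussion

With many weak features, adversarial training solves a convex denoising problem. Its effect on distribution robustness depends on whether the core or the spurious signal loses more in that denoising. Separability measures the size of a signal. The answer also depends on how quickly the signal varies with the input.

**Broader Impact.** Roughness is defined through clean posteriors and their input gradients. This suggests a way to assess a threat model before training against it.

**Limitations.** The results concern population objectives and do not address finite samples or optimization dynamics. Blocks must be individually weak, and independent given the label or the group. For shared attributes we reduce the problem to a Gaussian one but give no closed-form solution. We do not claim that the exponent $1/5$ is optimal.

## References

- Ambrosio, Gigli, Savaré (2008). *Gradient Flows in Metric Spaces and in the Space of Probability Measures*, 2nd ed.
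- Barni, Tondi (2016). Source distinguishability under distortion-limited attack. *IEEE Trans. Inf. Forensics Secur.*
- Bartl, Drapeau, Obłój, Wiesel (2021). Sensitivity analysis of Wasserstein distributionally robust optimization problems. *Proc. R. Soc. A.*
- Benamou, Brenier (2000). A computational fluid mechanics solution to the Monge–Kantorovich mass transfer problem. *Numer. Math.*
- Bhagoji, Cullina, Mittal (2019). Lower bounds on adversarial robustness from optimal transport. *NeurIPS.*
- Bungert, García Trillos, Murray (2023). The geometry of adversarial training in binary classification. *Inf. Inference.*
- Dan, Wei, Ravikumar (2020). Sharp statistical guarantees for adversarially robust Gaussian classification. *ICML.*
- Delgosha, Hassani, Pedarsani (2022). Binary classification under $\ell_0$ attacks for general noise distribution. arXiv:2203.04855.
- Dobriban, Hassani, Hong, Robey (2020). Provable tradeoffs in adversarially robust classification. arXiv:2006.05161.
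- Frank, Niles-Weed (2022). Existence and minimax theorems for adversarial surrogate risks in binary classification. arXiv:2206.09098.
- Goldstein (2010). Bounds on the constant in the mean central limit theorem. *Ann. Probab.*
- Hajłasz (1996). Sobolev spaces on an arbitrary metric space. *Potential Anal.*
- Huber, Strassen (1973). Minimax tests and the Neyman–Pearson lemma for capacities. *Ann. Statist.*
- Ilyas et al. (2019). Adversarial examples are not bugs, they are features. *NeurIPS.*
- Kellerer (1984). Duality theorems for marginal problems. *Z. Wahrsch. Verw. Gebiete.*
- Madry et al. (2018). Towards deep learning models resistant to adversarial attacks. *ICLR.*
- Moayeri, Banihashem, Feizi (2022). Explicit tradeoffs between adversarial and natural distributional robustness. *NeurIPS.*
- Morris, Murray, Stinson (2026). On the tradeoff between robustness and geometric accuracy in adversarial training. arXiv:2610.22955.
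- Pydi, Jog (2020). Adversarial risk via optimal transport and optimal couplings. *ICML.*
- Rieder (1978). A robust asymptotic testing model. *Ann. Statist.*
- Rudin, Osher, Fatemi (1992). Nonlinear total variation based noise removal algorithms. *Physica D.*
- Sagawa, Koh, Hashimoto, Liang (2020). Distributionally robust neural networks for group shifts. *ICLR.*
- Tsipras et al. (2019). Robustness may be at odds with accuracy. *ICLR.*
- van der Vaart (1998). *Asymptotic Statistics.*
- Wang, Pan, Wang (2026). On the effects of adversarial perturbations on distribution robustness. arXiv:2601.16464.
- Wang, Wang (2024). On the effect of key factors in spurious correlation: a theoretical perspective. *AISTATS.*
- Yu (2019). Asymptotics for Strassen's optimal transport problem. arXiv:1912.02051.
- Zhang (2004). Statistical behavior and consistency of classification methods based on convex risk minimization. *Ann. Statist.*

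## A Appendix

### A.1 Standard Estimates

Throughout, $K$ is an absolute constant that may change from line to line.

If $\|g'\|_\infty\le1/2$, the $\chi^2$ divergence of $(1+g_n)P_n$ from $(1+g_n')P_n$ is at most $2\|g_n-g_n'\|^2$. Pinsker's inequality and Cauchy–Schwarz give, for every event $B$,

$$\mathrm{TV}(P_g,P_{g'})\le\|g-g'\|,\qquad P_g(B)\le e^{\|g-g'\|^2}P_{g'}(B)^{1/2}. \tag{4}$$

The mean central limit theorem (Goldstein, 2010) states that a sum of independent centered variables $X_n$ of total variance $\sigma^2$ is within Wasserstein-1 distance $K\sum_n\mathbb E|X_n|^3/\sigma^2$ of $\mathcal N(0,\sigma^2)$. If $\|b\|_\infty,\|g\|_\infty\le\kappa\le1/4$, then under $P_g$ the sum $S_b$ has mean $\langle b,g\rangle$ and variance $(1+O(\kappa))\|b\|^2$. Hence

$$W_1\big(S_b,\ \mathcal N(\langle b,g\rangle,\|b\|^2)\big)\le K\kappa(1+\|b\|). \tag{5}$$

Now let $\|a\|_\infty,\|b\|_\infty\le2\kappa\le1/10$ and $\|a\|^2,\|b\|^2\le m$. Put $\Lambda=\log(dP_{a+b}/dP_{a-b})$ and $T=S_b-\langle a,b\rangle$. The $n$th term of $\Lambda$ is

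$$2b_n-2a_nb_n+O\big(|b_n|(a_n^2+b_n^2)\big).$$

Under $P_{a\pm b}$, the sum $\sum_na_nb_n$ has mean $\langle a,b\rangle+O(\kappa m)$ and variance $O(\kappa^2m)$. So under either law,

$$\mathbb E|\Lambda-2T|\le K\kappa(1+m). \tag{6}$$

Let $\bar P=(P_{a+b}+P_{a-b})/2$. With equal priors, a test $F$ between $P_{a+b}$ and $P_{a-b}$ has accuracy $\frac12+\frac12\int F\tanh(\Lambda/2)\,d\bar P$. Applied to the Bayes test between $\mathcal N(\pm\|b\|^2,\|b\|^2)$, the same identity gives $\frac12+\frac12\mathbb E|\tanh\xi|=\Phi(\|b\|)$ for $\xi\sim\mathcal N(\|b\|^2,\|b\|^2)$. By (5) and (6), the accuracy of $F$ is therefore

$$\Phi(\|b\|)-\int_{\{F\ne\operatorname{sign}T\}}|\tanh T|\,d\bar P+O\big(\kappa(1+m)\big). \tag{7}$$

### A.2 Proof of Lemma 1

We use only that the cost is nonnegative, symmetric, lower semicontinuous and zero on the diagonal.

Clearly $C_r$ is convex and symmetric and contains $0$. The couplings that define it have marginals at most $2P_n$, so they form a tight family. Weak limits and lower semicontinuity show that $C_r$ is closed.

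For $u\in C_r$ we have $\langle g,u\rangle=\frac12\sum_n\int(g_n(z)-g_n(z'))\,d\gamma_n$. The symmetrization of $\gamma_n$ has both marginals $P_n$ and the same cost, so $\langle g,u\rangle\le J_r(g)$.

Conversely, take pairs admissible for $J_r(g)$, and swap $Z_n$ and $Z_n'$ whenever $g_n(Z_n)<g_n(Z_n')$. The new marginals sum to $2P_n$, so they equal $(1\pm u_n)P_n$ for some $u\in C_r$. This $u$ satisfies $\langle g,u\rangle=\frac12\sum_n\mathbb E|g_n(Z_n)-g_n(Z_n')|$. Thus $J_r$ is the support function of $C_r$.

The projection $u$ of $h$ satisfies $\langle f,u\rangle=J_{2\epsilon}(f)\ge0$. So $u$ is a subgradient of $J_{2\epsilon}$ at $f$, which gives (1) and the Hilbert norm bounds.

Since $J_{2\epsilon}$ ignores additive constants, $f$ is also the unique minimizer among uncentered tuples. Clipping to $[-\|h\|_\infty,\|h\|_\infty]$ increases neither term of the objective. Hence $\|f\|_\infty\le\|h\|_\infty$. ∎

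### A.3 Proof of Lemma 2

Put $s=\kappa^{1/5}$ and $\eta=\kappa^{3/5}$. Let $C'$ and $J'$ be the set and support function for the cost that equals $c_r$ where $c_r\le\eta$ and is infinite elsewhere. Let $u'$ be the projection of $u$ onto $C'$, and let $w=u-u'$. The proof of Lemma 1 gives

$$\|w\|_\infty\le\kappa,\qquad \|u'\|\le\|u\|,\qquad \|w\|^2=\langle w,u\rangle-J'(w).$$

Take symmetric couplings admissible for $J_r(w)$. By Markov's inequality, the pairs of cost above $\eta$ have total mass at most $1/\eta$, summed over $n$. Replace each such pair $(z,z')$ by $(z,z)$. By symmetry this preserves both marginals, so $J_r(w)\le J'(w)+\kappa/\eta$. Therefore

$$\|w\|^2\le\|w\|\operatorname{dist}(u,C_r)+J_r(w)-J'(w)\le\|w\|\operatorname{dist}(u,C_r)+s^2,$$

and $\|w\|\le\operatorname{dist}(u,C_r)+s$. So $v=(1-s)u'$ satisfies the stated bound.

Let $\gamma_n$ be couplings that witness $u'\in C'$. Draw the pairs $(Z_n,Z_n')$ independently, each from $(1-s)\gamma_n$ plus the measure $(s+g_n)P_n$ placed on the diagonal. This is a probability measure because $s\ge\kappa$, and its marginals are $(1+g_n\pm v_n)P_n$.

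The costs are independent and at most $\eta$, and their total mean is at most $1-s$. Their sum thus has variance at most $\eta$. By Chebyshev's inequality it exceeds $1$ with probability at most $\eta/s^2=\kappa^{1/5}$. ∎

### A.4 Proof of Theorem 3

We may assume $0<\kappa\le1/20$. Write $J=J_{2\epsilon}$ and $u=h-f$.

**Upper bound.** Fix $F$. For $y=\pm1$, let $B_y$ be a Borel set of points whose whole $\epsilon$-ball is classified as $y$. No point of $B_+$ is within distance $2\epsilon$ of a point of $B_-$.

Apply Lemma 2 with $g=-f$, $r=2\epsilon$ and $2\kappa$ in place of $\kappa$. Since $u\in C_{2\epsilon}$ and $-f-u=-h$, it gives, together with (4),

$$P_{-h}(B_-)\le P_{u-f}(B_+^c)+K(1+m)\kappa^{1/5}.$$

Also $P_h=P_{u+f}$. Up to this error, $\frac12(P_h(B_+)+P_{-h}(B_-))$ is at most the accuracy of a test between $P_{u+f}$ and $P_{u-f}$. Now apply (7).

**A dual certificate.** Choose Borel versions with $|f_n|\le\kappa$ everywhere. Replace the bound $1$ in the definition of $J(f)$ by $t\ge0$. The resulting function of $t$ is finite, concave and nondecreasing, so it has a supergradient $\lambda\ge0$ at $t=1$. For all couplings $\pi_n$ of $P_n$ with itself that have finite cost,

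$$\sum_n\int\Big(\tfrac12|f_n(z)-f_n(z')|-\lambda c_{2\epsilon}(z,z')\Big)d\pi_n\le J(f)-\lambda .$$

Let $\Gamma_n$ be the positive part of the integrand, with the convention $0\cdot\infty=\infty$. Given arbitrary couplings, symmetrize them and move to the diagonal all pairs with $\Gamma_n=0$ or with cost above $t$. Letting $t\to\infty$ shows that $\sum_n\sup_{\pi_n}\int\Gamma_n\,d\pi_n\le J(f)-\lambda$.

For a bounded Borel function $\Gamma$, Kantorovich duality (Kellerer, 1984) states that $\sup_\pi\int\Gamma\,d\pi$ is the infimum of $\int(\alpha+\beta)\,dP_n$ over Borel $\alpha,\beta$ with $\alpha(z)+\beta(z')\ge\Gamma(z,z')$ everywhere. Take nearly optimal $\alpha,\beta$ for each $\Gamma_n$, and set $\psi_n=\min(\alpha+\beta,2\kappa)$. Since $\Gamma_n$ is symmetric and $0\le\Gamma_n\le\kappa$, we get

$$0\le\psi_n\le2\kappa,\qquad \lambda+\sum_n\int\psi_n\,dP_n\le J(f)+\kappa,$$

$$|f_n(z)-f_n(z')|\le\psi_n(z)+\psi_n(z')+2\lambda c_{2\epsilon}(z,z'). \tag{8}$$

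Thus $\psi_n$ plays the role of a pointwise gradient, as in Hajłasz (1996).

**The classifier.** Define the universally measurable functions

$$\tilde f_n(x)=\sup_z\{f_n(z)-\psi_n(z)-\lambda c_\epsilon(z,x)\}.$$

For every $p$ we have $2c_{2\epsilon}(z,z')\le c_\epsilon(z,x)+c_\epsilon(z',x)$. Together with (8), this gives $|\tilde f_n(x)-f_n(z)|\le\psi_n(z)+\lambda c_\epsilon(z,x)$ for all $x,z$. So whenever $|x-Z|_p\le\epsilon$,

$$Y\sum_n\tilde f_n(x_n)\ \ge\ M:=YS_f(Z)-J(f)-\Big(\lambda+\sum_n\psi_n(Z_n)-J(f)\Big)_+ . \tag{9}$$

Given $Y$, the variable $\lambda+\sum_n\psi_n(Z_n)$ has mean at most $(1+\kappa)(J(f)+\kappa)$, and its variance is at most $2\kappa$ times that bound. Also $J(f)=\langle f,u\rangle\le\|f\|\sqrt m$. By (1) and (5),

$$W_1\big(M,\mathcal N(\|f\|^2,\|f\|^2)\big)\le w:=K\Big(\kappa(1+m)+\sqrt{\kappa\|f\|\sqrt m}\Big). \tag{10}$$

The normal density is bounded by $1/\|f\|$, so $\mathbb P(M>0)\ge\Phi(\|f\|)-K\sqrt{w/\|f\|}$. If $\|f\|\ge\kappa^{1/5}$, this error is at most $K(1+m)\kappa^{1/5}$. If $\|f\|<\kappa^{1/5}$, a constant classifier suffices. ∎

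### A.5 Proof of Theorem 4

For each label $y$, apply Lemma 2 with $r=\epsilon$, center $y(h+f)/2$ and half-difference $y(h-f)/2$. By (2) and (4), we obtain a pair that is within distance $\epsilon$ with probability $1-o(1)$. Its two laws are within $o(1)$ of $P_{yh}$ and $P_{yf}$ in total variation. Hence, uniformly in $F$,

$$\mathrm{Acc}_\epsilon(F;h)\le\mathrm{Acc}_0(F;f)+o(1).$$

If $F$ nearly maximizes adversarial accuracy, Theorem 3 now gives

$$\mathrm{Acc}_0(F;f)\ge\Phi(\|f\|)-o(1). \tag{11}$$

For the logistic loss, let $\ell^*=\mathbb E\log(1+e^{-2\xi})$ with $\xi\sim\mathcal N(\|f\|^2,\|f\|^2)$. By (9) and (10), the score $2\sum_n\tilde f_n$ has adversarial loss at most $\ell^*+o(1)$. So does any near-minimizer $G$.

Clipping $G$ to $[-t,t]$ preserves its sign, raises its loss by at most $e^{-t}$, and bounds its loss by $t+1$. Let $t\to\infty$ slowly. The coupling above then shows that the clipped score has clean loss at most $\ell^*+o(1)$ under the signal $f$. By (5) and (6), the minimal clean loss under $f$ is $\ell^*+o(1)$. Excess classification error is at most a constant times the square root of excess logistic loss (Zhang, 2004). So (11) holds in this case too.

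By (11) and (7) with $a=0$ and $b=f$,

$$\int_{\{F\neq\operatorname{sign}S_f\}}|\tanh S_f|\,d\bar P\to0.$$

By (5), $S_f$ is asymptotically normal under $P_f$, with variance bounded below. Hence $P_f(F\ne\operatorname{sign}S_f)\to0$. The second part of (4) transfers this to $P_{\pm g}$, and (5) evaluates the accuracy of $\operatorname{sign}S_f$. ∎

The clipping argument also shows that a sequence remains adversarially trained when the training law changes by $o(1)$ in total variation. For $\epsilon=0$, the proof applies with $f=h$ and no attack.

### A.6 Proof of Theorem 5

**Properties of $\mathcal E$.** By convex duality, $\mathcal E$ is the support function of $D$. So $u=h-f_\epsilon$ is the projection of $h$ onto $\epsilon D$. It follows that $f_\epsilon$ is 1-Lipschitz in $h$ and that $\langle f_\epsilon,h\rangle-\epsilon\mathcal E(f_\epsilon)=\|f_\epsilon\|^2$.

Composing with smooth 1-Lipschitz maps shows that clipping does not increase $\mathcal E$. As in Lemma 1, $f_\epsilon$ and $u$ are therefore bounded when $h$ is. Projecting bounded approximations onto $D$ then shows that the bounded elements of $D$ are dense in $D$.

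Suppose that $P$ has a positive continuous density. Convergence in $L^2(P)$ then implies distributional convergence of gradients. By lower semicontinuity, $\mathcal E$ vanishes only on constants, and $\mathcal E(g)\ge\|\nabla g\|_q$ for $g\in C^1$. Clipping, cutting off and mollifying give the reverse inequality. The rest of this proof does not use a density.

**Two estimates.** Embed $H$ isometrically in $\mathcal H$ by $b\mapsto(b/\sqrt N)_n$. We claim that

$$\operatorname{dist}(u,C_{2\epsilon_N})\to0\quad\text{for bounded }u\in\epsilon D, \tag{12}$$

$$J_{2\epsilon_N}(b)\le\epsilon\|\nabla b\|_q+o(1)\quad\text{for }b\in C_b^2\cap H. \tag{13}$$

For (12), Hahn–Banach gives a vector field $v$, of norm at most $\epsilon$ in $L^p(P;\ell_p)$, with $\int ub\,dP=\int v\cdot\nabla b\,dP$ for all $b\in C_b^2$. The measures $\rho_t=(1+tu/\sqrt N)P$, for $|t|\le1$, therefore solve the continuity equation with velocity $v_t=v/(\sqrt N+tu)$.

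We use the superposition principle (Ambrosio et al., 2008, Theorem 8.2.1). It states that a narrowly continuous solution, with velocity in $L^r(\rho_t\,dt)$ for some $r>1$, is the family of marginals of a random integral curve of that velocity. By Minkowski's inequality, the endpoints of this curve couple $\rho_{-1}$ and $\rho_1$ with $L^p$ displacement at most $(2\epsilon+o(1))/\sqrt N$. Membership in $C_{2\epsilon_N}$ follows from a displacement of at most $2\epsilon/\sqrt N$. Applying the construction to $(1-\delta)u$ and letting $\delta\to0$ proves (12).

For (13), average admissible couplings over $n$. This gives one coupling of $P$ with itself whose $L^p$ displacement is at most $2\epsilon/\sqrt N$. Taylor's theorem gives

$$|b(z)-b(z')|\le|\nabla b(z)|_q\,|z-z'|_p+O\big(|z-z'|_p^{\min(p,2)}\big).$$

Take expectations, multiply by $\sqrt N/2$ and apply Hölder's inequality. The remainder vanishes because $p>1$.

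**Bounded signals.** Suppose that $h$ is bounded and that the block laws are $(1\pm h/\sqrt N)P$. Let $f^N$ be the robust signal of Lemma 1. By (12), $\limsup\|f^N\|\le\|f_\epsilon\|$. By (13),

$$\langle f^N,b\rangle\ge\langle h,b\rangle-\epsilon\|\nabla b\|_q-o(1).$$

Let $b\to f_\epsilon$ with $\|\nabla b\|_q\to\mathcal E(f_\epsilon)$. We get $\liminf\langle f^N,f_\epsilon\rangle\ge\|f_\epsilon\|^2$, so $\|f^N-f_\epsilon\|\to0$. Estimate (12) at budget $\epsilon/2$ gives condition (2), so Theorems 3 and 4 apply. Finally, $S_{f^N}-S_{f_\epsilon}\to0$ in $L^2(P^{\otimes N})$, and hence in probability under the test laws by (4).

**General signals.** Squared Hellinger distance is subadditive over products. Hence $N$-fold products of laws with signals $b$ and $b'$ are within $\|b-b'\|+o(1)$ in total variation. Replace $h$ and $g$ by bounded approximations that converge to them slowly enough for the estimates above to remain valid. This changes all laws by $o(1)$ in total variation and changes $f_\epsilon$ by $o(1)$ in norm. The remark at the end of A.5 completes the proof. ∎

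### A.7 Proof of Theorem 6

Write $f_\epsilon=h-\epsilon u_\epsilon$ with $u_\epsilon\in D$. Comparing $f_\epsilon$ with $h$ in (3) gives

$$\tfrac12\|f_\epsilon-h\|^2\le\epsilon\big(\mathcal E(h)-\mathcal E(f_\epsilon)\big).$$

So $f_\epsilon\to h$ as $\epsilon\to0$. Lower semicontinuity then gives $\mathcal E(f_\epsilon)\to\mathcal E(h)$, and hence $\epsilon\|u_\epsilon\|^2\to0$. Consequently

$$\langle u_\epsilon,h\rangle=\mathcal E(f_\epsilon)+\epsilon\|u_\epsilon\|^2\to\mathcal E(h).$$

Since $\langle u_\epsilon,h+tg\rangle\le\mathcal E(h+tg)$, we have $\limsup_{\epsilon\to0}t\langle u_\epsilon,g\rangle\le\mathcal E(h+tg)-\mathcal E(h)$ for every real $t$. Suppose that $t\mapsto\mathcal E(h+tg)$ has derivative $\mathcal E'$ at $0$. Letting $t\to0$ from both sides gives $\langle u_\epsilon,g\rangle\to\mathcal E'$. Therefore

$$\frac{d}{d\epsilon}\Big|_{0+}\frac{\langle f_\epsilon,g\rangle}{\|f_\epsilon\|}=\frac{\mathcal E(h)}{\|h\|}\Big(\frac{\langle h,g\rangle}{\|h\|^2}-\frac{\mathcal E'}{\mathcal E(h)}\Big). \tag{14}$$

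For $b\in H$, let $b_c$ and $b_s$ be its conditional expectations given $z_c$ and $z_s$. Then

$$\mathcal E(b)^q\ge\mathcal E(b_c)^q+\mathcal E(b_s)^q,\quad\text{with equality if }b=b_c+b_s. \tag{15}$$

The inequality is Jensen's inequality applied to smooth approximations. For the equality, approximate $b_c$ and $b_s$ separately, replace the approximations by their conditional expectations, and add them.

Put $e_c=\mathcal E(h_c)^q$, $e_s=\mathcal E(\theta h_s)^q$, $n_c=\|h_c\|^2$, $n_s=\|\theta h_s\|^2$ and $\tau=\theta'/\theta<1$. By (15), $\mathcal E(h+tg)^q=(1+t)^qe_c+(1+\tau t)^qe_s$ for small $t$. So $\mathcal E'$ exists, and the bracket in (14) equals

$$\frac{n_c+\tau n_s}{n_c+n_s}-\frac{e_c+\tau e_s}{e_c+e_s}=\frac{(1-\tau)(e_sn_c-e_cn_s)}{(n_c+n_s)(e_c+e_s)}.$$

This has the sign of $e_s/n_s-e_c/n_c=\theta^{q-2}R(h_s)-R(h_c)$. ∎

### A.8 Proof of Theorem 7

By (15), projection onto additive functions increases neither term of (3). So $f_\epsilon=f_c+f_s$.

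**Part 1.** For $q=1$ the objective separates, and $f_s$ is the residual of $\theta h_s$ after projection onto $\epsilon D$.

**Separation for general $q$.** Suppose $f_\epsilon\ne0$. Then $t_0=\mathcal E(f_\epsilon)>0$. Put $\lambda=\epsilon t_0^{1-q}$. Since $\lambda t^q/q-\epsilon t$ is minimized at $t_0$, the function $f_\epsilon$ also minimizes $\frac12\|b-h\|^2+\frac\lambda q\mathcal E(b)^q$. By (15), this problem separates into a core problem and a spurious problem.

Now write $b=\theta h_s$. Varying $f_s$ in the directions $\pm f_s$ and $b$ gives, with $0^0=1$,

$$\langle b-f_s,f_s\rangle=\lambda\mathcal E(f_s)^q,\qquad \langle b-f_s,b\rangle\le\lambda\mathcal E(f_s)^{q-1}\mathcal E(b). \tag{16}$$

**Part 2.** If $q>1$ and $f_s=0$, then (16) gives $\|b\|^2\le0$, a contradiction. So $f_\epsilon$ is not parallel to $h_c$, and Cauchy–Schwarz gives $A(\epsilon)<\Phi(\|h_c\|)$.

**Part 3.** Gaussian integration by parts gives $|\langle a,h_c\rangle|\le\mu\,\mathcal E(a)$ for all $a\in H$, with equality for multiples of $h_c$. Projection onto $h_c$ therefore does not increase $\mathcal E$. Hence $f_c=\alpha h_c$, where either $\alpha=0$, or $\alpha>0$ and $1-\alpha=\lambda R(h_c)\alpha^{q-1}$.

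If $\alpha=0$, then $A(\epsilon)=1/2<A(0)$. Otherwise

$$A(\epsilon)=\Phi\Big(\|h_c\|^2\big/\sqrt{\|h_c\|^2+\|f_s\|^2/\alpha^2}\Big), \tag{17}$$

so it suffices to show that $\|f_s\|>\alpha\|b\|$.

Let $\beta=\langle f_s,b\rangle/\|b\|^2$. Since $\|f_s\|\ge|\beta|\,\|b\|$, the first part of (16) gives $\lambda\mathcal E(f_s)^q\le\beta(1-\beta)\|b\|^2$. In particular $0\le\beta\le1$. Substituting this into the second part of (16) gives

$$1-\beta\le\lambda R(b)\beta^{q-1}.$$

By assumption $R(b)=\theta^{q-2}R(h_s)<R(h_c)$. Comparing with the equation for $\alpha$ forces $\beta>\alpha$, as required.

**Part 4.** Here $\alpha=1-\epsilon/\mu\in(0,1)$. By (17), $A(\epsilon)>A(0)$ exactly when

$$\operatorname{dist}\big(h_s,(\epsilon/\theta)D\big)<\alpha\|h_s\|.$$

The function $t\mapsto\operatorname{dist}(h_s,tD)$ is convex and nonincreasing. It tends to $\|h_s\|$ as $t\to0$, because $\mathcal E(h_s)<\infty$. It tends to $0$ as $t\to\infty$, because any element of $H$ orthogonal to $D$ has zero energy and so vanishes. This gives the threshold. The last claim follows from Part 1 and (17). ∎

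### A.9 Proof of Theorem 8

Accuracies are 1-Lipschitz in total variation in both models. We may therefore assume that each $h_j$ is bounded and that the block laws are $(1+h_j/\sqrt N)P$. Fix an orthonormal basis $e_i\in C_b^2$ of $H$. By compactness it suffices to prove the two inclusions below.

**Every limit point of $\mathcal R_N$ lies in $\mathcal R$.** Take classifiers $F^N$ and Borel functions $\psi_j^N$ with $0\le\psi_j^N(z)\le\inf_xF^N_{y_j}(x)$, the infimum being over the ball for group $j$. Suppose that the mean of $\psi_j^N$ in group $j$ tends to $a_j$.

Let $X^N(z)=(N^{-1/2}\sum_ne_i(z_n))_i$. Under $P^{\otimes N}$ and along a subsequence, $(X^N,F^N,\psi^N)$ converges in law to some $(W,F^\infty,\psi^\infty)$. Put $\phi(W)=\mathbb E[F^\infty\mid W]$ and $\psi(W)=\mathbb E[\psi^\infty\mid W]$.

For bounded $g\in H$, the likelihood ratios $\prod_n(1+g(Z_n)/\sqrt N)$ are bounded in $L^2$. Their logarithms equal $N^{-1/2}\sum_ng(Z_n)-\|g\|^2/2+o_P(1)$. So they converge, jointly with the variables above, to $\exp(\langle g,W\rangle-\|g\|^2/2)$. Let $\chi$ be a bounded Lipschitz function of finitely many coordinates. The Cameron–Martin formula gives

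$$\mathbb E_{g}[F^N\chi(X^N)]\to\mathbb E[(\phi\chi)(W+g)], \tag{18}$$

and likewise for $\psi^N$. In particular $a_j=\mathbb E\,\psi_j(W+h_j)$.

Fix a bounded $u\in\epsilon_jD$. By Lemma 2 and (12), there is a pair $(Z,Z')$ with independent blocks whose signals tend to $0$ and $u$, and which lies within the radius of group $j$ with probability tending to one. If $\epsilon_j=0$, take $Z'=Z$.

The difference $X_i^N(Z')-X_i^N(Z)$ has mean tending to $\langle e_i,u\rangle$. Its variance is $O(N^{-1}\sum_n\mathbb E|Z_n-Z_n'|_p)=O(N^{-1/2})$. Thus, for $\chi\ge0$,

$$\mathbb E[\psi_j^N(Z)\chi(X^N(Z))]\le\mathbb E[F_{y_j}^N(Z')\chi(X^N(Z')-u)]+o(1).$$

By (4) and (18), $\psi_j(W)\le\phi_{y_j}(W+u)$ almost surely.

To make this hold for all $u$ at once, we smooth $\phi$. Let $\phi^t(x)=\mathbb E\,\phi(sx+tW')$, where $0<t<1$, $s=\sqrt{1-t^2}$ and $W'$ is an independent copy of $W$. By Cameron–Martin, $\phi^t$ is $(1/t)$-Lipschitz along $H$, and shifts by elements of $H$ preserve null sets. Applying the previous inequality to $su\in\epsilon_jD$ gives, almost surely,

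$$\phi^t_{y_j}(h_j+W+u)\ge\mathbb E[\psi_j(sh_j+sW+tW')\mid W].$$

This holds simultaneously for a countable dense set of bounded $u\in\epsilon_jD$, and hence for all $u\in\epsilon_jD$. So $\phi^t$ has accuracy at least $\mathbb E\,\psi_j(sh_j+W)$ on group $j$. This tends to $a_j$ as $t\to0$.

**A smoothing operator.** For each $\delta>0$ we construct a finite-rank operator $T:H\to H\cap C_b^2$ with

$$\|T\|\le1,\qquad \|T^*h_j-h_j\|=O(\delta),\qquad \|\nabla Tg\|_q\le\mathcal E(g)+2\delta\|g\|. \tag{19}$$

Choose a smooth, compactly supported cutoff $0\le\omega\le1$ with $|\nabla\omega|_q\le\delta$ and $\|(1-\omega)h_j\|\le\delta$. Let $T_0g=(\omega g)*\varphi_t$, where $\varphi_t$ is an even mollifier of radius $t$. The density $\rho$ of $P$ is positive and continuous. So for small $t$ we have $\rho*\varphi_t\le(1+\delta)\rho$ on the support of $\omega$.

Jensen's inequality then gives $\|T_0g\|\le(1+\delta)\|g\|$. Since $q\le2$, it also gives, for $g\in C_b^2$,

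$$\|\nabla T_0g\|_q\le(1+\delta)\big(\|\nabla g\|_q+\delta\|g\|\big).$$

The map $g\mapsto\nabla T_0g$ is compact from $L^2(P)$ to $L^q(P)$ by Arzelà–Ascoli. In particular it is continuous, so the last bound extends to all $g$, with $\mathcal E(g)$ in place of $\|\nabla g\|_q$. Moreover $T_0^*h_j=\omega\rho^{-1}((\rho h_j)*\varphi_t)\to\omega h_j$ as $t\to0$.

Fix a small $t$, and let $\Pi_r$ project onto $e_1,\dots,e_r$. Compactness gives $\|\nabla T_0(I-\Pi_r)\|\to0$ in operator norm on $H$. Define $Tg$ to be $T_0\Pi_rg/(1+\delta)$ minus its mean. For large $r$ this satisfies (19).

**Every point of $\mathcal R$ is a limit of points of $\mathcal R_N$.** Let $\phi$ be a classifier for the Gaussian model. Define $V^N(z)$ in the finite-dimensional range of $T^*$ by

$$\langle V^N(z),g\rangle=N^{-1/2}\sum_n(Tg)(z_n).$$

Let $\Psi(v)=\mathbb E\,\phi(v+W')$, where $W'$ is now a centered Gaussian sequence with covariance $I-T^*T$. We use the classifier $F^N=\Psi(V^N)$. The function $\Psi$ inherits the Lipschitz constant of $\phi$, which does not depend on $\delta$.

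In group $j$, $V^N$ converges in law to $V\sim\mathcal N(T^*h_j,T^*T)$. With $W'$ independent of $V$, the sum $V+W'$ has the law of $T^*h_j+W$.

Since $p\ge2$, every admissible perturbation $x$ of $Z$ has $|x-Z|_2=O(1)$. Put $\Delta=V^N(x)-V^N(Z)$. Taylor's theorem and Hölder's inequality give, uniformly in $x$ and in $\|g\|\le1$,

$$\langle\Delta,g\rangle\le\epsilon_j\Big(\frac1N\sum_n|\nabla Tg(Z_n)|_q^q\Big)^{1/q}+O(N^{-1/2}).$$

The law of large numbers holds uniformly in $g$, because $T$ has finite rank. So for $\epsilon_j>0$, (19) gives

$$\operatorname{dist}(\Delta,\epsilon_jD)=\sup_{\|g\|\le1}\big(\langle\Delta,g\rangle-\epsilon_j\mathcal E(g)\big)\le2\epsilon_j\delta+o_P(1).$$

For $\epsilon_j=0$ we have $\Delta=0$. In both cases the lower limit of the accuracy of $F^N$ on group $j$ is at least

$$\mathbb E\inf_{u\in\epsilon_jD}\Psi_{y_j}(V+u)-O(\delta)\ \ge\ \mathbb E\inf_{u\in\epsilon_jD}\phi_{y_j}(T^*h_j+W+u)-O(\delta).$$

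By (19), the right side is within $O(\delta)$ of the accuracy of $\phi$ on group $j$. Letting $\delta\to0$ completes the proof. ∎
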